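# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR A TRUNCATED PROJECTED NEWTON-TYPE ALGORITHM IN SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Ling, Qi, and Teo proposed a truncated projected Newton-type algorithm for semi-infinite programs with twice continuously differentiable data and a box as index set. Their main theorem says that if an infinite sequence of iterates accumulates at a BD-regular solution of the reformulated KKT system, then the whole sequence converges to that solution superlinearly. A short, self-contained proof is given here, with the gradient scaling factor taken positive as its definition requires. One inequality for the Euclidean norm replaces the semismoothness theory, and one comparison of linearized residuals replaces the asymptotic analysis of the combined search direction.

**Key words.** semi-infinite programming, projected Newton method, inexact Newton method, superlinear convergence

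**AMS subject classifications.** 90C34, 65K05, 49M15

## 1. Introduction.

The subject of this paper is the semi-infinite programming (SIP) problem

$$\min\{f(x):\ g(x,v)\le 0\ \text{ for all } v\in\Omega\},\tag{1.1}$$

where $f:\Re^n\to\Re$ and $g:\Re^n\times\Re^m\to\Re$ have continuous second derivatives and $\Omega=\{v\in\Re^m: a\le v\le b\}$ with $a<b$. Problems of this form occur in Chebyshev approximation and optimal control; see [4] for a survey.

Qi, Ling, Tong, and Zhou [11] wrote the KKT system of (1.1) as a constrained nonsmooth equation $\Phi(w)=0$ and solved it by a smoothing projected Newton-type method. To treat problems with many variables, Ni, Ling, Qi, and Teo [9] truncated the Newton step and used a robust merit function. Both methods combine a projected gradient direction with a projected Newton direction in the manner of Sun, Womersley, and Qi [14]; see also [13].

The main result of [9] is its Theorem 3.9: an infinite sequence of iterates that accumulates at a BD-regular solution converges to it superlinearly. The only proof known to us is the one given there. It imports the semismoothness of $\Phi$ and two local estimates from [11], bounds the smoothing parameter from below by induction, and expands the Newton step for every steplength. For the decisive estimate on the combined direction, it then refers to the proof of [14, Theorem 3.2].

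In this paper the theorem is proved from elementary calculus alone. Two observations shorten the argument.

First, every nonsmooth term of $\Phi$, including the integral term, is built from the Euclidean norm of a plane vector. A single inequality for that norm gives the one expansion of $\Phi$ that is needed.

Second, near the solution a step is superlinear exactly when its linearized residual is of smaller order than the current error. Projection cannot increase the error, and the optimal combination cannot increase the linearized residual. Hence both operations preserve superlinear steps, and nothing has to be known about the optimal weight.

We also do not need the lower bound on the smoothing parameter. We only take the gradient scaling factor to be positive, as its definition in [9] requires; see Remark (1) in section 2.

The underlying ideas have precedents. The role of the expansion (3.1) below was recognized by Kummer [7] and Qi [10]. Semismoothness of integral functions is studied in [12], and the way we treat the zero set of the integrand separately is familiar from the analysis of the max operator in [5]. Characterizing superlinear steps by their residuals is due to Dembo, Eisenstat, and Steihaug [3]; see [8] for nonsmooth equations. That projection preserves fast convergence is used in [14, 15]. For smooth equations, the constrained dogleg methods of [1, 2] likewise select a step by its linearized residual on a path through the projected Newton step. Our estimate for the line search follows [9]. The contribution here is the short route through these ideas.

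Section 2 recalls the algorithm, section 3 contains the proof, and section 4 gives some comments.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\Phi'$ is the Jacobian of $\Phi$, and $(u,v)$ stands for the column vector $(u^T,v^T)^T$.

## 2. The truncated projected Newton-type algorithm.

We begin with the reformulation used in [9, 11]. Fix a positive integer $p$, put $\tilde n=n+2+(m+1)p$, and let

$$w=(t,x,u,v^1,\dots,v^p,y)\in\Re^{\tilde n},$$

where $t,y\in\Re$, $u\in\Re^p$, and $v^j\in\Re^m$. With $s=v+\nabla_vg(x,v)$, define for $i=1,\dots,m$

$$\phi_i(t,x,v)=v_i-\frac{a_i+b_i}{2}-\frac{\sqrt{(a_i-s_i)^2+4t^2}}{2}+\frac{\sqrt{(b_i-s_i)^2+4t^2}}{2},\tag{2.1}$$

and let

$$G(t,x)=\int_\Omega\frac{\sqrt{g(x,v)^2+4t^2}+g(x,v)}{2}\,dv.\tag{2.2}$$

The system to be solved is

$$\Phi(w)=0,\qquad w\in W:=\{w:\ u\ge0,\ y\ge0\},\tag{2.3}$$

where

$$\Phi(w)=\begin{bmatrix}t\\ H(w)\end{bmatrix},\qquad
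H(w)=\begin{bmatrix}\nabla f(x)+\sum_{j=1}^pu_j\nabla_xg(x,v^j)\\ (g(x,v^j))_{j=1}^p\\ (\phi(t,x,v^j))_{j=1}^p\\ G(t,x)+y\end{bmatrix}.$$

The Euclidean projection $\Pi$ onto the closed convex set $W$ is nonexpansive and fixes every point of $W$.

Given constants $h_j\ge1$, the merit function is formed from Huber's loss [6]:

$$\Psi_h(w)=\sum_{j=1}^{\tilde n}\psi_j(\Phi_j(w)),\qquad
\psi_j(\xi)=\begin{cases}\xi^2/2&\text{if }|\xi|\le h_j,\\ h_j|\xi|-h_j^2/2&\text{otherwise.}\end{cases}$$

Put $\Psi(w)=\frac12\|\Phi(w)\|^2$. Then $\Psi_h\le\Psi$ everywhere. If $t\ne0$ and

$$|\Phi_j(w)|\le h_j,\qquad j=1,\dots,\tilde n,\tag{2.4}$$

then $\Psi_h(w)=\Psi(w)$ and $\nabla\Psi_h(w)=\nabla\Psi(w)=\Phi'(w)^T\Phi(w)$.

In the algorithm, a quotient with zero denominator is read as $+\infty$.

**Algorithm 2.1** (see [9]).

**Step 0.** (Initialization) Take $\alpha,\eta,\rho,\sigma\in(0,1)$ and $\bar t>0$ with $\alpha\bar t<1$. Take $w^0\in W$ with $t_0=\bar t$. Put $\bar w=(\bar t,0,\dots,0)$, $\beta_{-1}=\alpha$, and $k=0$.

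**Step 1.** (Termination Test) Stop if $t_k=0$. Otherwise put

$$c_k=\sum_{j=2}^{\tilde n}\psi_j'(\Phi_j(w^k))\,\partial_t\Phi_j(w^k),\qquad
\xi_k=\min\left\{1,\ \frac{|t_k|}{|t_k+c_k|},\ \frac{\eta\|\Phi(w^k)\|}{\|\nabla\Psi_h(w^k)\|}\right\},\tag{2.5}$$

$$\gamma_k=\begin{cases}\min\left\{\xi_k,\ \dfrac{\eta\Psi_h(w^k)}{\|\nabla\Psi_h(w^k)\|^2}\right\}&\text{if (2.4) holds at }w^k,\\[2mm] \xi_k&\text{otherwise.}\end{cases}\tag{2.6}$$

Let $\bar d_G^k=\Pi(w^k-\gamma_k\nabla\Psi_h(w^k))-w^k$. Stop if $\bar d_G^k=0$; otherwise put

$$\beta_k=\min\{\beta_{k-1},\ \alpha\|\bar d_G^k\|^2\}.\tag{2.7}$$

**Step 2.** (Search Directions) Put $d_G^k=-\gamma_k\nabla\Psi_h(w^k)+\beta_k\bar w$. If (2.4) fails at $w^k$, put $d_N^k=d_G^k$. If it holds, find $d_N^k$ such that

$$\Phi(w^k)+\Phi'(w^k)d_N^k=\beta_k\bar w+\theta_k,\qquad\|\theta_k\|=o(\Psi_h(w^k)).\tag{2.8}$$

**Step 3.** (Line Search) For $\lambda\in(0,1]$, put

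$$\tilde d_G^k(\lambda)=\Pi(w^k+\lambda d_G^k)-w^k,\qquad\tilde d_N^k(\lambda)=\Pi(w^k+\lambda d_N^k)-w^k,$$

and let $\bar d^k(\lambda)$ minimize $\|\Phi(w^k)+\Phi'(w^k)d\|$ over the segment joining these two vectors. Let $\lambda_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies

$$\Psi_h(w^k+\bar d^k(\lambda))\le\Psi_h(w^k)+\sigma\nabla\Psi_h(w^k)^T\tilde d_G^k(\lambda).\tag{2.9}$$

**Step 4.** Put $w^{k+1}=w^k+\bar d^k(\lambda_k)$, increase $k$ by one, and return to Step 1.

*Remarks.* (1) In [9] the numerator $|t_k|$ in (2.5) is written as $t_k$. The projected gradient is defined there only for $\gamma>0$ [9, (2.23)], and [9, Lemma 3.3] asserts that $t_k>0$ throughout. For $t_k>0$ the two formulas coincide, so every sequence generated as in [9] is covered by Algorithm 2.1. The absolute value keeps $\gamma_k$ positive even if an inexact solve makes $t_k$ negative. We do not consider iterations with a negative $\gamma_k$.

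(2) Although we shall not use it, $t_k>0$ is automatic if the trivial first equation of (2.8) is solved exactly. Indeed, let $t_k>0$. Then

$$\gamma_k\partial_t\Psi_h(w^k)\le\gamma_k(t_k+c_k)\le t_k,$$

so the first components of $w^k+d_G^k$ and $w^k+d_N^k$ are both at least $\beta_k\bar t>0$. Since $\Pi$ does not change $t$, the number $t_{k+1}$ is a convex combination of these two components and $t_k$.

(3) All iterates lie in $W$, by convexity. The little-$o$ in (2.8) may be read as $k\to\infty$ or as $\Psi_h(w^k)\to0$; the proof applies to either reading.

## 3. Convergence analysis.

We first establish the only properties of $\Phi$ that will be needed.

**Lemma 3.1.** *The function $\Phi$ is locally Lipschitz, and it is continuously differentiable where $t\ne0$. For every $w^*$,*

$$\Phi(w)-\Phi(w^*)-\Phi'(w)(w-w^*)=o(\|w-w^*\|)\qquad\text{as }w\to w^*,\ t\ne0.\tag{3.1}$$

*Proof.* The assertions hold for continuously differentiable functions and are preserved by linear combinations. By (2.1) and (2.2), it therefore suffices to prove them for

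$$F(w)=\int_\Omega\|q(w,v)\|\,dv,\qquad q(w,v)=(r(w,v),\,2t)\in\Re^2,$$

where $r$ and $\nabla_wr$ are continuous. This includes the square roots in the components $\phi_i(t,x,v^j)$: they do not depend on the variable of integration, so they are constant multiples of their own integrals.

The Jacobian $q_w$ is bounded and uniformly continuous on the product of any closed ball with $\Omega$. Hence $F$ is locally Lipschitz. Moreover, writing $e=w-w^*$, $q=q(w,v)$, and $q^*=q(w^*,v)$, we have uniformly in $v$

$$q-q^*=q_w(w,v)e+o(\|e\|)=O(\|e\|).$$

For $t\ne0$ the vector $q$ never vanishes, so $F$ is continuously differentiable, with $F'(w)=\int_\Omega\nu^Tq_w\,dv$ and $\nu=q/\|q\|$. Since $\nu^Tq=\|q\|$, it follows that

$$F(w^*)-F(w)+F'(w)e=\int_\Omega\big(\|q^*\|-\nu^Tq^*\big)\,dv+o(\|e\|).\tag{3.2}$$

The integrand is zero where $q^*=0$. Elsewhere put $\nu^*=q^*/\|q^*\|$. The Cauchy–Schwarz inequality gives $(\nu^*-\nu)^Tq\le0$, and so

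$$0\le\|q^*\|-\nu^Tq^*=(\nu^*-\nu)^Tq^*\le(\nu^*-\nu)^T(q^*-q)\le\|\nu^*-\nu\|\,O(\|e\|).$$

On the fixed set $\{v\in\Omega:q^*\ne0\}$ we have $\|\nu^*-\nu\|\le2$, and $\nu\to\nu^*$ pointwise as $w\to w^*$. By bounded convergence, the integral in (3.2) is $o(\|e\|)$. ∎

Let $\partial_B\Phi(w^*)$ be the set of all limits of Jacobians $\Phi'(w)$ along sequences of points of differentiability tending to $w^*$. The function $\Phi$ is *BD-regular* at $w^*$ if every matrix in this set is nonsingular [10]. Our assumption is that of [9].

**(A1)** The point $w^*$ is an accumulation point of $\{w^k\}$, it solves (2.3), and $\Phi$ is BD-regular at $w^*$.

We can now prove [9, Theorem 3.9].

**Theorem 3.2.** *Let $\{w^k\}$ be an infinite sequence generated by Algorithm 2.1, and let $w^*$ satisfy* (A1). *Then $w^k\to w^*$, $\lambda_k=1$ for all large $k$, and*

$$\|w^{k+1}-w^*\|=o(\|w^k-w^*\|).\tag{3.3}$$

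*Proof.* Let $K$ be any infinite set of indices along which $w^k\to w^*$. Until the last paragraph, limits are taken in $K$ and the index $k$ is omitted. Put $e=w-w^*$ and $J=\Phi'(w)$. The symbols $\Phi$, $\Psi$, and $\nabla\Psi$ without an argument denote values at $w$. Since $t\ne0=t^*$, the matrix $J$ exists, $e\ne0$, and $\Psi>0$.

The matrices $J$ are bounded because $\Phi$ is locally Lipschitz, and their accumulation points are nonsingular by (A1). Hence $J^{-1}$ exists for large $k$ and is bounded. By Lemma 3.1, $\Phi=Je+o(\|e\|)$. Thus $\|\Phi\|$ and $\|e\|$ have the same order, and for any sequence of vectors $d$,

$$e+d=o(\|e\|)\quad\Longleftrightarrow\quad\Phi+Jd=o(\|e\|).\tag{3.4}$$

Since $\Phi\to0$, condition (2.4) holds for large $k$. Then $\Psi_h(w)=\Psi$ and $\nabla\Psi_h(w)=\nabla\Psi=J^T\Phi\to0$. From (2.5)–(2.7) and the nonexpansiveness of $\Pi$,

$$0<\gamma\le1,\qquad\gamma\|\nabla\Psi\|^2\le\eta\Psi,\qquad0\le\beta\le\gamma^2\|\nabla\Psi\|^2\le\Psi=O(\|e\|^2).\tag{3.5}$$

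Consider the trial steplength $\lambda=1$, and write $\tilde d_G$, $\tilde d_N$, $\bar d$ for the corresponding vectors of Step 3. By (2.8) and (3.5), $\Phi+Jd_N=o(\|e\|)$. So (3.4) gives

$$\|e+\tilde d_N\|=\|\Pi(w+d_N)-\Pi(w^*)\|\le\|e+d_N\|=o(\|e\|).$$

The vector $\tilde d_N$ is an endpoint of the segment over which $\bar d$ is optimal. Hence, by (3.4) again,

$$\|\Phi+J\bar d\|\le\|\Phi+J\tilde d_N\|=o(\|e\|).$$

A third application of (3.4) yields

$$e+\bar d=o(\|e\|).\tag{3.6}$$

We next check that this step is accepted. By (3.6) and the Lipschitz continuity of $\Phi$, the left side of (2.9) satisfies

$$\Psi_h(w+\bar d)\le\tfrac12\|\Phi(w+\bar d)-\Phi(w^*)\|^2=o(\|e\|^2)=o(\Psi).$$

Since $\|\tilde d_G\|\le\|d_G\|\le\gamma\|\nabla\Psi\|+\beta\bar t$, (3.5) shows that the right side of (2.9) is at least

$$\Psi-\sigma\gamma\|\nabla\Psi\|^2-\sigma\beta\bar t\,\|\nabla\Psi\|\ge(1-\sigma\eta-o(1))\Psi.$$

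As $\sigma\eta<1$, we get $\lambda_k=1$ for all large $k\in K$. By (3.6), relation (3.3) holds along $K$.

Finally, there is an integer $l\ge1$ such that

$$k\ge l\ \text{ and }\ \|w^k-w^*\|\le1/l\quad\Longrightarrow\quad\|w^{k+1}-w^*\|\le\tfrac12\|w^k-w^*\|.$$

Otherwise, choosing a violating index for each $l$ would produce a set $K$ along which $w^k\to w^*$ but (3.3) fails. By (A1), some index satisfies the two conditions on the left, and by induction so does every later index. Hence $w^k\to w^*$, and we may take $K$ to be the set of all indices. ∎

## 4. Comments.

The proof uses less than the algorithm provides. In (2.8) it is enough that $\|\theta_k\|=o(\|\Phi(w^k)\|)$, which is the usual forcing condition of [3]. In Step 3 the minimization need not be exact: any point of the segment will do if its linearized residual is at most a fixed multiple of that of $\tilde d_N^k(\lambda)$. In both cases the proof is unchanged.

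Like [9, Theorem 3.9], Theorem 3.2 assumes that the iterates accumulate at a BD-regular solution, and it treats the integral (2.2) as evaluated exactly. Global convergence to stationary points and sufficient conditions for BD-regularity are separate questions. They are addressed in Lemma 3.4 and Theorem 3.6 of [9], neither of which is used or reproved here.
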